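# Exact rates for multivariate penalized splines with few or many knots, and inference in the partially linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact order of the worst-case conditional mean squared error of the tensor-product penalized spline estimator, and of its derivatives up to the penalty order $m$, over Hölder balls of smoothness at most the spline order. The $d$ covariates have a density bounded above and away from zero, the knots are quasi-uniform, and the number $k^d$ of basis functions may exceed the sample size $n$. We require an explicit effective bandwidth $b$ to satisfy $b\to0$ and $nb^d/\log n\to\infty$. For $d>2m$ we also exclude certain nearly interpolating fits with $n<k^d\lesssim n^{d/(d-1)}$. Within this range we characterize the tunings that give the minimax rate. For $2m\le d<4m$ and smoothness between $m$ and $m+1/2$, they include splines that interpolate the noisy data. In the partially linear model, under fourth moments and a stronger exclusion of nearly interpolating fits, we prove root-$n$ normality with heteroskedasticity-robust standard errors under a product condition on two biases. For a scalar regressor and equally smooth nuisance functions, this condition is necessary for normality to hold uniformly, provided the penalty is at least of the order of one induced by the mesh. These results sharpen and extend Theorems 1 and 2 of Holland (2017).

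*Keywords:* Partially linear model; Penalized splines; Convergence rates; Interpolation; Asymptotic normality.

## 1. Introduction

The partially linear model

$$\mathrm E(y\mid \mathbf x,\mathbf z)=\mathbf x^\top\boldsymbol\theta+g(\mathbf z),\qquad \mathbf x\in\mathbb R^{d_x},\quad \mathbf z\in[0,1]^d,$$

combines a parameter $\boldsymbol\theta$ with a flexible adjustment for the covariates $\mathbf z$. A penalized spline fit of $g$ has two tuning parameters: the number $k$ of knots in each coordinate, and the weight $\lambda$ of a penalty on the derivatives of order $m$.

Holland [13] studied this fit when both vary with $n$. Theorem 1 of that paper bounds the error in $g$ and its derivatives, and Theorem 2 gives asymptotic normality for the estimator of $\boldsymbol\theta$. Both assume $k^d\log k/n\to0$. This is restrictive for tensor products, since ten basis functions in each of five coordinates already give $10^5$ coefficients. When the penalty rather than the mesh determines the amount of smoothing, the first theorem also requires $d<4m$ and the second requires $\lambda\to0$.

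We replace the upper bounds by the exact order of the risk, and we do so over a much larger range of $(k,\lambda)$. The range is specified in Assumption 2. It asks that an effective bandwidth $b$ tend to zero with $nb^d/\log n\to\infty$, and it omits a window of nearly interpolating fits when $d>2m$.

Theorem 1 covers Hölder smoothness $\alpha$ up to the spline order and derivatives of order $\ell\le\min(m,\alpha)$. It has three main features.

1. When $d\ge2m$ and $k^d>n$, the mesh adds an explicit amount $\tau$ to the penalty. The risk depends on $\lambda$ only through $\lambda+\tau$.
2. The variance is insensitive to surplus knots exactly when $d+2\ell<4m$.
3. The shrinkage bias is smaller than the bounds in [9, 13, 24], and its exact order is attained by a polynomial.

Theorem 2 treats $\boldsymbol\theta$ under fourth moments and, if $d>2m$, a stronger restriction on nearly interpolating fits. For nuisance functions of smoothness at least $m+1/2$ in the penalty-dominated regime, it replaces $\lambda\to0$ by $\lambda+\tau=o(n^{(m+1)/(2m+1)})$. This bound cannot be relaxed when $\lambda\gtrsim\tau$.

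Section 2 defines the estimators. Section 3 gives the rates, and Section 4 treats inference. Appendix A contains the proofs.

### 1.1. Related literature

Claeskens et al. [9] separated the small-knot and large-knot regimes for univariate penalized splines. Xiao [24] unified several penalties and added uniform rates, and [2] treats univariate derivatives. Bivariate estimators are studied in [15, 25]. The most general rates we know are the upper bounds of Huang and Su [14], who cover concave likelihoods and treat tensor products in a supplement. The side condition of their main result forces the dimension of the spline space to be $o(n)$. That the boundary limits the order of the bias to $m+1/2$ is known for univariate smoothing splines [18].

Interpolation can be compatible with optimal rates, as shown for singular kernel smoothers in [4] and for specially designed kernels in [12]. The self-induced regularization behind this is analysed for linear regression with sub-Gaussian features in [22]. Barzilai and Shamir [3] give upper bounds for kernel regression in terms of a condition number of the tail of the kernel matrix. Our $\tau$ is an instance of this effect for the ordinary spline estimator. It also resembles the capacity term of Cioranescu and Murat [8]. A threshold at $d=4$ for a first-order graph penalty appears in [11].

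The estimator of $\boldsymbol\theta$ is that of Speckman [20]; see [7] for smoothing splines. Product conditions on the bias appear in [10]. Cattaneo et al. [6] allow unpenalized series with a number of terms proportional to $n$, a regime that we do not cover. Our standard errors use the leverage correction of [16].

Two devices in the proofs are adapted from earlier work. One is the comparison of discrete and continuous norms, as in [23]. The other is the leave-one-out analysis of ridge regression, as in [17].

### 1.2. Notation

Let $\mathcal Z=[0,1]^d$. We write $\|\cdot\|$ for the Lebesgue $L^2(\mathcal Z)$ norm and $\|v\|_\ell^2=\sum_{|\mathbf j|\le\ell}\|\partial^{\mathbf j}v\|^2$. For vectors and matrices, $|\cdot|$ is the Euclidean or Frobenius norm. For multi-indices it is the order, and for sets it is Lebesgue measure.

The ball $\mathcal H^\alpha$ consists of the functions whose derivatives of order less than $\alpha$ are bounded by one, those of order $\lceil\alpha\rceil-1$ being Hölder with exponent $\alpha+1-\lceil\alpha\rceil$ and constant one. The relation $A_n\asymp_p a_n$ means that $A_n/a_n$ and $a_n/A_n$ are both $O_p(1)$. We usually omit the index $n$.

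## 2. Model, estimators and assumptions

We observe $y_i=\mathbf x_i^\top\boldsymbol\theta+g(\mathbf z_i)+\varepsilon_i$ for $i=1,\dots,n$. Let $\mathbf y,\mathbf X,\mathbf Z$ collect the data, and let $v(\mathbf Z)$ be the vector of values $v(\mathbf z_i)$.

**Assumption 1.**

(a) The observations are i.i.d., and $\mathbf z_i$ has a density $f$ on $\mathcal Z$ that is bounded above and away from zero.

(b) $\mathrm E(\varepsilon_i\mid\mathbf x_i,\mathbf z_i)=0$, and $\sigma_i^2=\mathrm E(\varepsilon_i^2\mid\mathbf x_i,\mathbf z_i)$ is bounded above and away from zero.

Fix integers $m\ge1$ and $r\ge m+1$. Let $\mathcal S$ be the space of tensor-product splines of order $r$ with simple knots. Put

$$J(u,v)=\int_{\mathcal Z}\sum_{|\mathbf j|=m}\partial^{\mathbf j}u\,\partial^{\mathbf j}v,\qquad J(v)=J(v,v).$$

For $\lambda>0$ and $\mathbf a\in\mathbb R^n$, define

$$\mathcal F\mathbf a=\arg\min_{s\in\mathcal S}\{|\mathbf a-s(\mathbf Z)|^2+\lambda J(s)\},\qquad \mathbf T\mathbf a=\mathbf a-(\mathcal F\mathbf a)(\mathbf Z).$$

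The minimizer is almost surely unique for large $n$, and $\mathbf T$ is symmetric with eigenvalues in $[0,1]$. The estimators are given by the explicit formulas of [13]:

$$\hat{\boldsymbol\theta}=(\mathbf X^\top\mathbf T^2\mathbf X)^{-1}\mathbf X^\top\mathbf T^2\mathbf y,\qquad \hat g=\mathcal F(\mathbf y-\mathbf X\hat{\boldsymbol\theta}).$$

For $\lambda>0$ this $\hat{\boldsymbol\theta}$ differs from the joint penalized least squares estimator, which has $\mathbf T$ in place of $\mathbf T^2$.

The results are expressed through the *mesh penalty*

$$\tau=\begin{cases}0,& d<2m\ \text{ or }\ k^d\le n,\\ \log(k^d/n),& d=2m,\ k^d>n,\\ k^{d-2m},& d>2m,\ k^d>n,\end{cases}$$

and the quantities

$$\Lambda=\lambda+\tau,\qquad b=\max\{1/k,\ (\Lambda/n)^{1/(2m)}\},\qquad \eta=\frac{\Lambda}{n}\,b^{1/2-m}.$$

Informally, when $\tau>0$, changing a spline by one unit at a single design point costs roughness of order $1/\tau$. Note that $\eta\le b^{m+1/2}$.

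**Assumption 2.**

(a) In each coordinate, all knot intervals have length $\asymp1/k$.

(b) $b\to0$ and $nb^d/\log n\to\infty$.

(c) If $d>2m$, then $\lambda\gtrsim\tau(n/k^d)^{d-2}$ or $k^{d-1}/n\to\infty$.

If $k\to\infty$ and $\lambda/n\to0$, the condition $k^d\log k/n\to0$ of [13] implies (b) and (c). Part (c) is automatic when $k^d\le n$ or $\lambda\gtrsim\tau$.

## 3. Exact rates in the nonparametric regression model

In this section $\boldsymbol\theta=\mathbf 0$ is known, so $\hat g=\mathcal F\mathbf y$. With the law of $(\mathbf z_i,\varepsilon_i)$ held fixed, let

$$R_\ell=\sup_{g\in\mathcal H^\alpha}\mathrm E(\|\hat g-g\|_\ell^2\mid\mathbf Z).$$

Define

$$B_\alpha=b^\alpha+\eta,\qquad V_\ell=\frac1{nb^{d+2\ell}}\Big(1+\int_1^{kb}x^{d+2\ell-4m-1}\,dx\Big).$$

The factor in parentheses is of order $1$, $1+\log(kb)$ or $(kb)^{d+2\ell-4m}$, according as $d+2\ell$ is below, equal to or above $4m$.

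**Theorem 1.** *Let Assumptions 1 and 2 hold. For $0<\alpha\le r$ and every integer $0\le\ell\le\min(m,\alpha)$,*

$$R_\ell\asymp_p b^{-2\ell}B_\alpha^2+V_\ell .$$

*The two terms are the exact orders of the worst-case integrated squared bias and of the integrated variance.*

To compare with [13], suppose $k^d\log k/n\to0$. If $\lambda k^{2m}<n$, the theorem gives

$$R_\ell\asymp_p \frac{k^{d+2\ell}}n+\frac{\lambda^2}{n^2}k^{2(m+\ell)-1}+k^{-2(\alpha-\ell)}.$$

The middle term is smaller than Holland's by a factor $k$. If $\lambda k^{2m}\ge n$ and $d+2\ell<4m$, it gives

$$R_\ell\asymp_p \frac1{nb^{d+2\ell}}+b^{2\min(\alpha,\,m+1/2)-2\ell}.$$

Holland's bound here is at least $k^{2\ell}\{(nb^d)^{-1}+b^{2m}\}$. For derivatives it therefore loses the factor $(kb)^{2\ell}$, which may be unbounded.

Let $b_*=n^{-1/(2\alpha+d)}$, so that $b_*^{2(\alpha-\ell)}$ is the minimax rate [21].

**Corollary 1.** *In Theorem 1, let $\ell<\alpha$. Then $R_\ell=O_p(b_*^{2(\alpha-\ell)})$ if and only if all of the following hold:*

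(i) *$b\asymp b_*$;*

(ii) *$\lambda+\tau\lesssim nb_*^{\alpha+m-1/2}$;*

(iii) *$d+2\ell<4m$ or $k\asymp1/b_*$.*

**Remark 1.** For $\lambda=0$, define $\mathcal F$ as the limit as $\lambda\downarrow0$. It selects the least squares spline with the smallest $J$. Theorem 1 remains true when Assumption 2 holds with $\lambda=0$. Indeed, for fixed $n$ and $\mathbf Z$, both sides are continuous as $\lambda\downarrow0$, and the theorem applies to positive sequences $\lambda_n$ that decrease arbitrarily fast.

**Corollary 2.** *Let Assumptions 1 and 2(a) hold, with $2m\le d<4m$ and $m\le\alpha\le m+1/2$. Choose $k$ so that $\tau\asymp nb_*^{2m}$, and let $0\le\lambda\le\tau$. Then $R_\ell\asymp_p b_*^{2(\alpha-\ell)}$ whenever $d+2\ell<4m$. For $\lambda=0$, the estimator interpolates the data with probability tending to one.*

For example, take $d=5$, $m=\alpha=2$ and $k\asymp n^{5/9}$. The cubic tensor-product interpolant of least roughness then has $R_0\asymp_p n^{-4/9}$.

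**Remark 2.** Holland uses the empirical norm and also allows $\ell>m$. For $m<\ell\le\min(\alpha,r-1)$ we obtain the upper bound

$$R_\ell=O_p\{k^{2(\ell-m)}(b^{-2m}B_\alpha^2+V_m)\}.$$

If $k^d\log k/n\to0$, all our upper bounds hold in the empirical norm as well. Both statements are proved in Appendix A.2.

**Remark 3.** We do not determine the risk in the window excluded by Assumption 2(c), nor its exact order for $\ell>m$. The tuning parameters are nonrandom throughout.

## 4. Inference in the partially linear model

Write $\mathbf x_i=\mathbf h(\mathbf z_i)+\boldsymbol\nu_i$, where $\mathrm E(\boldsymbol\nu_i\mid\mathbf z_i)=\mathbf 0$. The law of $(\mathbf z_i,\boldsymbol\nu_i,\varepsilon_i)$ is fixed, while $g$ and $\mathbf h$ may depend on $n$.

**Assumption 3.**

(a) $\mathrm E(\varepsilon_i^4\mid\mathbf x_i,\mathbf z_i)$ and $\mathrm E(|\boldsymbol\nu_i|^4\mid\mathbf z_i)$ are bounded, and the eigenvalues of $\mathrm E(\boldsymbol\nu_i\boldsymbol\nu_i^\top\mid\mathbf z_i)$ are bounded away from zero.

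(b) $g\in\mathcal H^{\alpha_g}$, and the components of $\mathbf h$ lie in $\mathcal H^{\alpha_h}$, where $0<\alpha_g,\alpha_h\le r$.

(c) If $d>2m$, then $\lambda\gtrsim\tau$ or $k^d/n^2\to\infty$.

### 4.1. The linear coefficient

Let $\boldsymbol\Psi=n\,\mathrm{Var}(\hat{\boldsymbol\theta}\mid\mathbf X,\mathbf Z)$, that is,

$$\boldsymbol\Psi=n(\mathbf X^\top\mathbf T^2\mathbf X)^{-1}\,\mathbf X^\top\mathbf T^2\,\mathrm{diag}(\sigma_i^2)\,\mathbf T^2\mathbf X\,(\mathbf X^\top\mathbf T^2\mathbf X)^{-1}.$$

Let $\hat{\boldsymbol\varepsilon}=\mathbf T(\mathbf y-\mathbf X\hat{\boldsymbol\theta})$. Define $\hat{\boldsymbol\Psi}$ by replacing $\sigma_i^2$ with $(\hat\varepsilon_i/T_{ii})^2$.

**Theorem 2.** *Let Assumptions 1–3 hold, with $\lambda>0$.*

(a) *If $\sqrt n\,B_{\alpha_g}B_{\alpha_h}\to0$, then $\boldsymbol\Psi$ and its inverse are $O_p(1)$, $\hat{\boldsymbol\Psi}-\boldsymbol\Psi=o_p(1)$, and*

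$$\boldsymbol\Psi^{-1/2}\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta)\to_d\mathcal N(\mathbf 0,\mathbf I).$$

(b) *If in addition $\tau/\lambda\to0$, then $\boldsymbol\Psi\to_p\boldsymbol\Sigma^{-1}\boldsymbol\Omega\boldsymbol\Sigma^{-1}$, where $\boldsymbol\Sigma=\mathrm E(\boldsymbol\nu_i\boldsymbol\nu_i^\top)$ and $\boldsymbol\Omega=\mathrm E(\boldsymbol\nu_i\boldsymbol\nu_i^\top\varepsilon_i^2)$. The division by $T_{ii}$ may then be omitted.*

(c) *Suppose $d_x=1$, $\lambda\gtrsim\tau$ and $\sqrt n(b^{\alpha_g+\alpha_h}+\eta^2)\not\to0$. Then the normal limit in (a) fails for some sequences $g_n\in\mathcal H^{\alpha_g}$ and $h_n\in\mathcal H^{\alpha_h}$.*

The conditions in (a) and (c) are complementary if $\alpha_g=\alpha_h$, or if both are at most $m+1/2$. They are also complementary if both are at least $m+1/2$ and $\Lambda k^{2m}\ge n$. In this last case the condition in (a) is

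$$\lambda+\tau=o(n^{(m+1)/(2m+1)}).$$

The corresponding condition in [13] is $\lambda\to0$.

Assumption 3(c) admits fits that are arbitrarily close to interpolation. For instance, take $d=5$, $m=2$, $\alpha_g=\alpha_h=5/2$ and $k\asymp n^\gamma$ with $2/5<\gamma<3/5$. Then (a) applies for every sequence $0<\lambda\le\tau$.

### 4.2. The regression function

**Corollary 3.** *Under the conditions of Theorem 2(a), for $0\le\ell\le\min(m,\alpha_g)$,*

$$\|\hat g-g\|_\ell^2=O_p(b^{-2\ell}B_{\alpha_g}^2+V_\ell).$$

Suppose $\alpha_g=\alpha_h>d/2$ and Assumptions 1–3 hold. Then any tuning that satisfies Corollary 1 also satisfies the condition in Theorem 2(a). One fit thus gives both the minimax rate for $g$ and valid intervals for $\boldsymbol\theta$. We do not revisit the pointwise limit theorem for $\hat g$ in [13].

## Appendix A

Put

$$w=\lambda/\Lambda,\qquad \|v\|_*^2=\|v\|^2+b^{2m}J(v).$$

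Thus $\lambda\le wnb^{2m}$. Let $U(\mathbf z,t)$ be the set of points of $\mathcal Z$ within maximum-norm distance $t$ of $\mathbf z$. Inequalities are asserted for large $n$.

By passing to subsequences, we may assume one of two cases.

- **Case I:** $\lambda\gtrsim\tau$. Then $w\asymp1$.
- **Case II:** $\lambda/\tau\to0$. Then $k^d>n$, $w\asymp\lambda/\tau$ and $b^{2m}\asymp\tau/n$.

In Case II, Assumption 2(b) gives $k^d/n\to\infty$. If also $d=2m$, it gives $\log k/\log n\to\infty$.

We use the following standard facts.

**Sobolev inequalities** [1, 5]. For $v\in H^m(\mathcal Z)$, $0<t\le1$ and $0\le i\le j\le m$ with $i<m$,

$$t^j\|v\|_j\lesssim\|v\|+t^mJ(v)^{1/2},\qquad \|v\|_j\lesssim\|v\|_i^{\frac{m-j}{m-i}}\|v\|_m^{\frac{j-i}{m-i}}.\tag{1}$$

In particular $\|v\|_j\lesssim b^{-j}\|v\|_*$. The trace inequality states that

$$\int_{\partial\mathcal Z}(\partial^{\mathbf j}v)^2\lesssim\|v\|_{m-1}\|v\|_m,\qquad|\mathbf j|=m-1.\tag{2}$$

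The Poincaré inequality concerns a box with sides $\asymp t$ and a function orthogonal there to the polynomials of degree less than $j$. It bounds the $L^2$ norm of the function by $Ct^j$ times that of its derivatives of order $j$.

**Spline facts** [19, Chapters 6 and 12]. We have $\dim\mathcal S\asymp k^d$, and the inverse inequality $\|s\|_{j+1}\lesssim k\|s\|_j$ holds for $s\in\mathcal S$ and $j\le r-2$. There is a linear quasi-interpolant $\Pi:C(\mathcal Z)\to\mathcal S$ that reproduces polynomials of degree less than $r$. On each knot cell, $|\Pi v|$ is bounded by a constant times the supremum of $|v|$ within distance $C/k$ of the cell. By Taylor's formula and Markov's inequality for polynomials,

$$\|\partial^{\mathbf j}(v-\Pi v)\|_\infty\lesssim k^{|\mathbf j|-r}\max_{|\mathbf i|=r}\|\partial^{\mathbf i}v\|_\infty,\qquad|\mathbf j|<r.\tag{3}$$

Let $t\ge1/k$ and let $a$ be affine. Applying $\Pi$ to $a$ times a smooth cutoff gives a spline $\psi_{\mathbf z,t,a}$ that equals $a$ on $U(\mathbf z,t)$ and vanishes outside $U(\mathbf z,C_0t)$, for a constant $C_0>1$. It satisfies

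$$\|\partial^{\mathbf j}\psi_{\mathbf z,t,a}\|_\infty\lesssim t^{-|\mathbf j|}\{|a(\mathbf z)|+t|\nabla a|\},\qquad|\mathbf j|\le m.\tag{4}$$

We write $\psi_{\mathbf z,t}$ when $a=1$.

**Deletion identities.** For a set $D$ of at most two indices, let

$$M_{-D}(u,v)=\sum_{i\notin D}u(\mathbf z_i)v(\mathbf z_i)+\lambda J(u,v),\qquad M_{-D}(v)=M_{-D}(v,v).$$

Write $M$ when $D$ is empty. Let $\mathbf M_{-D}$ be the matrix of this form in an $L^2(\mathcal Z)$-orthonormal basis $\mathbf p$ of $\mathcal S$. Put $\mathbf p_i=\mathbf p(\mathbf z_i)$, and let $\mathcal F_{-i}$ be the fit without observation $i$. The Sherman–Morrison formula gives

$$T_{ii}=\frac1{1+\mathbf p_i^\top\mathbf M_{-i}^{-1}\mathbf p_i},\qquad \mathbf M^{-1}\mathbf p_i=T_{ii}\mathbf M_{-i}^{-1}\mathbf p_i,\qquad (\mathbf T\mathbf a)_i=T_{ii}\{a_i-(\mathcal F_{-i}\mathbf a)(\mathbf z_i)\}.\tag{5}$$

Applying it twice and using $\mathbf M_{-ij}^{-1}\succeq\mathbf M_{-i}^{-1}$ gives

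$$|T_{ij}|\le T_{ii}T_{jj}\,|\mathbf p_i^\top\mathbf M_{-ij}^{-1}\mathbf p_j|,\qquad i\ne j.\tag{6}$$

### A.1. Auxiliary lemmas

Assumptions 1 and 2 are in force. We write $J_U$ for the penalty integrated over $U$.

**Lemma 1.** *For $s\in\mathcal S$, $\mathbf z\in\mathcal Z$, $n^{-1/d}\le t\le1$ and $U=U(\mathbf z,t)$,*

$$s(\mathbf z)^2\lesssim t^{-d}\int_Us^2+(\tau+nt^{2m})J_U(s).$$

*Proof.* The box $U$ has sides between $t$ and $2t$. By Sobolev's integral representation [5, Sections 4.1–4.3], there is a polynomial $\pi$ with $\sup_U\pi^2\lesssim t^{-d}\int_Us^2$ and

$$|s(\mathbf u)-\pi(\mathbf u)|\lesssim\int_U|\mathbf u-\mathbf v|^{m-d}|\nabla^ms(\mathbf v)|\,d\mathbf v,\qquad\mathbf u\in U.$$

Let $\rho=\min(t,1/k)$. Let $I$ be the intersection of $U(\mathbf z,\rho)$ with a closed knot cell containing $\mathbf z$. It is a box with sides $\asymp\rho$ on which $s$ is a polynomial of bounded degree. Hence $|s(\mathbf z)|\lesssim|I|^{-1}\int_I|s|$.

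The average of $|\mathbf u-\mathbf v|^{m-d}$ over $\mathbf u\in I$ is at most $C(\rho+|\mathbf z-\mathbf v|)^{m-d}$. The Cauchy–Schwarz inequality therefore yields

$$s(\mathbf z)^2\lesssim t^{-d}\int_Us^2+J_U(s)\int_\rho^{2t}x^{2m-d-1}\,dx.$$

On the part of the last integral with $x\ge n^{-1/d}$ we have $x^{-d}\le n$, so this part is $O(nt^{2m})$. The other part is present only if $k^d>n$. It is $O(\tau)$ if $d\ge2m$, and $O(n^{1-2m/d})=O(nt^{2m})$ if $d<2m$. ∎

For a constant $c>0$, let $\mathcal E_D$ be the event that

$$M_{-D}(s)\ge c\,wn\|s\|_*^2\quad\text{for all }s\in\mathcal S.\tag{7}$$

It does not depend on the observations in $D$, and it shrinks as $D$ grows.

**Lemma 2.** *For small enough $c$, the events $\mathcal E_D$ hold simultaneously, for all $D$ with at most two elements, with probability tending to one. On $\mathcal E_{\{i\}}$ we have $T_{ii}\gtrsim w$. If $w\to1$, then $\max_i|T_{ii}-1|\to_p0$.*

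*Proof.* By Markov's inequality for polynomials, there is an integer $A$ with the following property. If $\pi$ is a polynomial of degree less than $m$ and a cube is split into $A^d$ congruent subcubes, then throughout some subcube $|\pi|$ is at least half its maximum on the cube.

Partition $\mathcal Z$ into large cubes of side $\Delta$. Split each into $A^d$ medium cubes, and each of these into $\mu$ small cubes of side $\delta$. Choose the grids so that

$$2\log n\le\mu\lesssim\log n,\qquad 4/(n\inf f)\le\delta^d\lesssim1/n.$$

Then $n\Delta^d\asymp\log n$, so $\Delta/b\to0$.

The probability that at least half of the small cubes of a given medium cube contain no observation is at most $2^\mu e^{-2\mu}\le n^{-2}$. There are at most $n$ medium cubes. So, with probability tending to one, each has at least $\mu/4$ occupied small cubes after any two deletions.

Work on this event. Let $Q$ be a large cube and $Q'$ its $\delta$-neighbourhood in $\mathcal Z$, in the maximum norm. Write $s=\pi+v$, where $\pi$ is the $L^2(Q')$ projection of $s$ on the polynomials of degree less than $m$. Then $v\in\mathcal S$ and $\int_{Q'}v^2\lesssim\Delta^{2m}J_{Q'}(s)$.

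In a medium cube where $|\pi|\ge\frac12\sup_Q|\pi|$, choose at least $\mu/4$ retained observations lying in distinct small cubes. Let $\sum'$ denote summation over them. Then

$$n\int_Q\pi^2\lesssim{\sum}'\pi(\mathbf z_i)^2\lesssim{\sum}'s(\mathbf z_i)^2+{\sum}'v(\mathbf z_i)^2 .$$

The sets $U(\mathbf z_i,\delta)$ have bounded overlap. By Lemma 1, the last sum is at most $C(\tau+n\Delta^{2m})J_{Q'}(s)$. Adding $n\int_Qv^2$ and summing over $Q$ gives

$$n\|s\|^2\lesssim\sum_{i\notin D}s(\mathbf z_i)^2+(\tau+n\Delta^{2m})J(s).$$

The inverse inequality gives $nb^{2m}J(s)\lesssim\Lambda J(s)+n\|s\|^2$. Hence

$$n\|s\|_*^2\lesssim w^{-1}M_{-D}(s)+(\Delta/b)^{2m}n\|s\|_*^2.$$

Absorbing the last term proves (7).

Finally, apply Lemma 1 with $t=\Delta$, and use $\tau\le(1-w)nb^{2m}$. This gives $\|s\|_\infty^2\lesssim\{1-w+o(1)\}\,n\|s\|_*^2$. On $\mathcal E_{\{i\}}$, therefore,

$$\mathbf p_i^\top\mathbf M_{-i}^{-1}\mathbf p_i=\sup_s\frac{s(\mathbf z_i)^2}{M_{-i}(s)}\lesssim\frac{1-w+o(1)}w .$$

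The remaining claims follow from (5). ∎

The next lemma shows that the weight $w$ in (7) is of the right order.

**Lemma 3.** *There exist a linear map $\mathcal C:\mathbb R^n\to\mathcal S$, an index set $\mathcal K$, and numbers $\xi_i\ge1$ that equal one off $\mathcal K$, all determined by $\mathbf Z$. There also exists a design event $\mathcal E\subset\bigcap_D\mathcal E_D$ of probability tending to one. With $|\mathbf a|_\xi^2=n^{-1}\sum_i\xi_ia_i^2$, they have the following properties.*

(a) *On $\mathcal E$, uniformly in $\mathbf a$,*

$$\frac{|\mathbf a-(\mathcal C\mathbf a)(\mathbf Z)|^2}{wn}+\|\mathcal C\mathbf a\|_*^2\lesssim|\mathbf a|_\xi^2,\qquad\|\mathcal C\mathbf a\|\le o(1)|\mathbf a|_\xi,\tag{8}$$

$$\|\mathcal F\mathbf a\|_*\lesssim|\mathbf a|_\xi,\qquad\mathbf a^\top\mathbf T\mathbf a\lesssim wn|\mathbf a|_\xi^2.\tag{9}$$

(b) *$\mathcal K$ is empty except in Case II with $d>2m$. There, $\mathrm E(\xi_i1\{i\in\mathcal K\}\mid\mathbf z_i)\lesssim n/k^d$. Under Assumption 3(c), $\mathcal K$ is empty on $\mathcal E$.*

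(c) *In Case II, if $d=2m$ or $k^{d-1}/n\to\infty$, then $(\mathcal C\mathbf a)(\mathbf Z)=\mathbf a$ on $\mathcal E$.*

*Proof.* In Case I take $\mathcal C=0$. In Case II take $\mathcal C\mathbf a=\sum_ia_i\phi_i$, with $\phi_i$ constructed as follows.

*Suppose $d=2m$.* With probability tending to one, all design points are more than $2n^{-3/d}$ apart in the maximum norm. Let $L$ be the largest integer with $C_0^L/k\le n^{-3/d}$. Then $L\asymp\log k\asymp\tau$. Put

$$\phi_i=L^{-1}\sum_{q=0}^{L-1}\psi_{\mathbf z_i,\,C_0^q/k}.$$

The $\phi_i$ have disjoint supports, $\phi_i(\mathbf z_j)=1\{i=j\}$, and $\|\phi_i\|^2\lesssim n^{-3}$. The derivatives of order $m$ of the summands are supported on disjoint shells. Each summand has $J\lesssim1$, by (4). Thus $J(\phi_i)\lesssim1/\tau$, and (8) follows from $b^{2m}\asymp\tau/n$.

*Suppose $d>2m$,* so that $d\ge3$. Call $j\ne i$ a neighbour of $i$ if $\mathbf z_j\in U(\mathbf z_i,C_0^{d-1}/k)$. Let $\mathcal K$ be the set of indices that have a neighbour. For $i\notin\mathcal K$ put $\phi_i=\psi_{\mathbf z_i,1/k}$.

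Suppose that $i$ has between $1$ and $d-2$ neighbours. Let $\rho_i$ be the distance from $\mathbf z_i$ to their affine hull, which is almost surely positive. Choose an affine function $a$ that vanishes on the hull, with $a(\mathbf z_i)=1$ and $|\nabla a|=1/\rho_i$. Among the $d-1$ disjoint shells

$$U(\mathbf z_i,C_0t)\setminus U(\mathbf z_i,t),\qquad t=C_0^q/k,\quad 0\le q\le d-2,$$

one contains no observation. For that $t$, put $\phi_i=\psi_{\mathbf z_i,t,a}$ and $\xi_i=1+(k\rho_i)^{-2}$.

All the functions defined so far satisfy

$$\phi_i(\mathbf z_j)=1\{i=j\},\qquad\|\phi_i\|^2\lesssim\xi_ik^{-d},\qquad J(\phi_i)\lesssim\xi_i/\tau.$$

Their supports have bounded overlap, since a cube of side $C_0^{d-1}/k$ contains at most $d-1$ of their centres.

If $i$ has at least $d-1$ neighbours, put $\phi_i=0$. Given $\mathbf z_i$, this event has probability $O\{(n/k^d)^{d-1}\}$. If $k^{d-1}/n\to\infty$, then with probability tending to one there is no such $i$. We include this in $\mathcal E$ and set $\xi_i=1$ for such indices. Otherwise we set $\xi_i=1/w$, and Assumption 2(c) gives $w^{-1}(n/k^d)^{d-1}\lesssim n/k^d$. In both situations (8) and (c) follow.

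It remains to bound the contribution to (b) of indices with $q$ neighbours, $1\le q\le d-2$. After rescaling, it is at most

$$C(n/k^d)^q\int_{[-1,1]^{dq}}\big[1+\mathrm{dist}\{\mathbf 0,\mathrm{aff}(\mathbf u_1,\dots,\mathbf u_q)\}^{-2}\big]\,d\mathbf u .$$

Fix the differences $\mathbf u_j-\mathbf u_1$ and integrate over $\mathbf u_1$ first. The distance is that from $\mathbf u_1$ to a subspace of codimension at least $d-q+1\ge3$, so the integral is finite. If $k^d/n^2\to\infty$, no two observations are neighbours with probability tending to one, and we include this in $\mathcal E$. This proves (b).

To prove (9), use the identity

$$|\mathbf a-s(\mathbf Z)|^2+\lambda J(s)=\mathbf a^\top\mathbf T\mathbf a+M(s-\mathcal F\mathbf a),\qquad s\in\mathcal S.$$

For $s=\mathcal C\mathbf a$, the left side is $O(wn|\mathbf a|_\xi^2)$ by (8). Now apply (7) and (8). ∎

Put $\Xi=n^{-1}\sum_i\xi_i$. By Lemma 3(b), $\mathrm E(\xi_i\mid\mathbf z_i)\lesssim1$, so $\Xi=O_p(1)$.

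We will also use the following consequence of (8). For $s\in\mathcal S$, the corrected spline $s^\circ=s-\mathcal C\{s(\mathbf Z)\}$ satisfies, on $\mathcal E$,

$$M(s^\circ)\lesssim wn\{|s(\mathbf Z)|_\xi^2+b^{2m}J(s)\}.\tag{10}$$

**Lemma 4.** *For $0<\alpha\le r$ and $g\in\mathcal H^\alpha$, there is $s_g\in\mathcal S$ such that*

$$\|\partial^{\mathbf j}(g-s_g)\|_\infty\lesssim b^{\alpha-|\mathbf j|},\qquad|\mathbf j|\le\min(\alpha,r-1).$$

*On $\mathcal E$, uniformly in $g$, we have $\|\mathcal Fg(\mathbf Z)-s_g\|_*\lesssim\Xi^{1/2}B_\alpha$. Under Assumption 3(c), also $|\mathbf Tg(\mathbf Z)|\lesssim w\sqrt n\,B_\alpha$ on $\mathcal E$.*

*Proof.* Extend $g$ to $\mathbb R^d$ with bounded Hölder norm. Convolve it at scale $b$ with a smooth, compactly supported kernel of integral one whose moments of orders $1,\dots,r$ vanish. The result $g_b$ satisfies

$$\|\partial^{\mathbf j}(g-g_b)\|_\infty\lesssim b^{\alpha-|\mathbf j|}\quad(|\mathbf j|\le\alpha),\qquad\|\partial^{\mathbf j}g_b\|_\infty\lesssim1+b^{\alpha-|\mathbf j|}\quad(|\mathbf j|\le r).$$

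Put $s_g=\Pi g_b$. By (3) and $1/k\le b$, we have $\|\partial^{\mathbf j}(s_g-g_b)\|_\infty\lesssim b^{\alpha-|\mathbf j|}$ for $|\mathbf j|<r$. This proves the first claim. It also gives $|J(s_g-g_b,v)|\lesssim b^{\alpha-2m}\|v\|_*$.

One integration by parts and (2) give

$$|J(g_b,v)|\lesssim(1+b^{\alpha-m-1})\|v\|_{m-1}+(1+b^{\alpha-m})(\|v\|_{m-1}\|v\|_m)^{1/2}\lesssim(b^{\alpha-2m}+b^{1/2-m})\|v\|_*.$$

Since $\lambda=w\Lambda$ and $\Lambda\le nb^{2m}$, it follows that

$$\lambda|J(s_g,v)|\lesssim wnB_\alpha\|v\|_*.\tag{11}$$

The spline $e=s_g-\mathcal Fs_g(\mathbf Z)$ satisfies $M(e,v)=\lambda J(s_g,v)$ for all $v\in\mathcal S$. Taking $v=e$ and using (7) gives $\|e\|_*\lesssim B_\alpha$ and $M(e)\lesssim wnB_\alpha^2$. By (9), $\|\mathcal F\{(g-s_g)(\mathbf Z)\}\|_*\lesssim\Xi^{1/2}b^\alpha$. This proves the second claim.

Under Assumption 3(c), all $\xi_i$ equal one on $\mathcal E$. Then $\|\mathbf T\|_{\rm op}\lesssim w$ by (9), so it suffices to bound $\mathbf Ts_g(\mathbf Z)=e(\mathbf Z)$. In Case I, use $|e(\mathbf Z)|^2\le M(e)$. In Case II, take $v=\mathcal C\{e(\mathbf Z)\}$, so that $v(\mathbf Z)=e(\mathbf Z)$. Then (11) and (8) give

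$$|e(\mathbf Z)|^2=\lambda J(s_g-e,v)\lesssim wnB_\alpha\|v\|_*\lesssim w\sqrt n\,B_\alpha|e(\mathbf Z)|.\qquad∎$$

**Lemma 5.** *Let $0\le\ell\le m$.*

(a) *For each $K\ge1$ there are constants $\epsilon,c_K>0$ such that $\chi(\mathbf z)=\sin\{z_1/(\epsilon b)\}$ satisfies $\|\chi-\mathcal F\chi(\mathbf Z)\|_\ell\ge c_Kb^{-\ell}$ on $\mathcal E\cap\{\Xi\le K\}$.*

(b) *For $g_0(\mathbf z)=z_1^m/m!$, we have $\|g_0-\mathcal Fg_0(\mathbf Z)\|_\ell\asymp_p\eta b^{-\ell}$.*

*Proof.* (a) Put $t=\epsilon b$ and $u=\mathcal F\chi(\mathbf Z)$. By (9), $J(u)\lesssim Kb^{-2m}$. Fix a smooth, nonnegative, nonzero function $\omega$ supported in the interior of $\mathcal Z$. For $\epsilon$ small in terms of $K$,

$$\int\partial_1^m(\chi-u)\,\omega\,\partial_1^m\chi\ge c\,t^{-2m}-CK^{1/2}b^{-m}t^{-m}\gtrsim t^{-2m}.$$

After $m-\ell$ integrations by parts, the left side is at most $Ct^{\ell-2m}\|\chi-u\|_\ell$. This proves (a).

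(b) Put $\mathcal L(v)=\int\partial_1^mv$ and $e=g_0-\mathcal Fg_0(\mathbf Z)$. Then $e\in\mathcal S$, and $M(e,v)=\lambda\mathcal L(v)$ for $v\in\mathcal S$. Since $\mathcal L(v)$ is a boundary integral of $\partial_1^{m-1}v$, (2) and (1) give

$$|\mathcal L(v)|\lesssim(\|v\|_{m-1}\|v\|_m)^{1/2}\lesssim\|v\|^{1/(2m)}\|v\|_m^{1-1/(2m)}\lesssim b^{1/2-m}\|v\|_*.\tag{12}$$

Taking $v=e$ and using (7), we obtain on $\mathcal E_\emptyset$

$$\|e\|_j\lesssim\eta b^{-j}\quad(0\le j\le m),\qquad M(e)\lesssim wn\eta^2.\tag{13}$$

For the lower bound, apply $\Pi$ to $b^{1/2-m}z_1^{m-1}$ times a smooth cutoff in $z_1$ at scale $b$. This gives $s\in\mathcal S$ that equals $b^{1/2-m}z_1^{m-1}$ near the face $z_1=0$ and vanishes for $z_1\ge Cb$. It satisfies $|\partial^{\mathbf j}s|\lesssim b^{-1/2-|\mathbf j|}$ for $|\mathbf j|\le m$. Hence

$$|\mathcal L(s)|=(m-1)!\,b^{1/2-m},\qquad\|s\|_*\lesssim1,\qquad\mathrm E|s(\mathbf Z)|_\xi^2\lesssim1.$$

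Fix $K$, and work on $\mathcal E\cap\{|s(\mathbf Z)|_\xi\le K\}$, allowing constants to depend on $K$. By (8) and the middle bound in (12), $\mathcal L(s-s^\circ)=o(b^{1/2-m})$. By (10), $M(s^\circ)\lesssim wn$. The Cauchy–Schwarz inequality now gives

$$\lambda\mathcal L(e)=M(e)\ge\frac{M(e,s^\circ)^2}{M(s^\circ)}\gtrsim\frac{\lambda^2b^{1-2m}}{wn}.$$

Thus $\mathcal L(e)\gtrsim\eta b^{1/2-m}$, and (12) gives $\|e\|_{m-1}\|e\|_m\gtrsim\eta^2b^{1-2m}$. In view of (13), this proves the lower bound for $\ell=m-1$ and $\ell=m$. For smaller $\ell$, apply the second inequality in (1) with $i=\ell$ and $j=m-1$. Since $K$ is arbitrary, (b) follows. ∎

Let $\mathbf S_\ell$ be the matrix of $\|\cdot\|_\ell^2$ in the basis $\mathbf p$, and put

$$q_{D}(\mathbf z)=\mathbf p(\mathbf z)^\top\mathbf M_{-D}^{-1}\mathbf S_\ell\mathbf M_{-D}^{-1}\mathbf p(\mathbf z).$$

**Lemma 6.** *Let $0\le\ell\le m$.*

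(a) *On $\mathcal E_D$, we have $\int_{\mathcal Z}q_D\lesssim V_\ell/(w^2n)$.*

(b) *For $\epsilon>0$ and $K\ge1$ there is $c>0$ with the following property. On $\mathcal E\cap\{\Xi\le K\}$, for every $i$ and every measurable $\mathcal A\subset\mathcal Z$ with $|\mathcal A|\ge\epsilon$,*

$$\int_{\mathcal A}q_{\{i\}}\ge c\,V_\ell/(w^2n).$$

*Proof.* For $1\le j\le\dim\mathcal S$, put $t_j=j^{-1/d}$. There is a subspace of $\mathcal S$ of codimension less than $j$ on which

$$\|s\|\lesssim t_j^\ell\|s\|_\ell,\qquad\|s\|_\ell\lesssim t_j^{m-\ell}\|s\|_m.\tag{14}$$

For bounded $j$, take $\mathcal S$ itself. Otherwise take the splines orthogonal to all piecewise polynomials of degree less than $m$ on a grid of side $\asymp t_j$. Then (14) follows from the Poincaré inequality and (1).

(a) By (7), (14) and the min–max principle, the $j$th largest eigenvalue of $\mathbf M_{-D}^{-1/2}\mathbf S_\ell\mathbf M_{-D}^{-1/2}$ is at most

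$$C(wn)^{-1}b^{-2\ell}\min\{1,(t_j/b)^{2m-2\ell}\}.$$

The case $\ell=0$ bounds the eigenvalues of $\mathbf M_{-D}^{-1}$. By von Neumann's trace inequality,

$$\int q_D=\mathrm{tr}(\mathbf S_\ell\mathbf M_{-D}^{-2})\lesssim\frac{b^{-2\ell}}{(wn)^2}\sum_{j\lesssim k^d}\min\{1,(bj^{1/d})^{2\ell-4m}\}\lesssim\frac{V_\ell}{w^2n}.$$

(b) Constants may now depend on $\epsilon$ and $K$. Let $j\le c_1k^d$, with $c_1$ small. Choose a grid of side $t\ge1/k$ such that $t^{-d}$ is comparable to a large constant times $j/\epsilon$.

The set $\mathcal A$ fills at least a fraction $\epsilon/2$ of at least a fraction $\epsilon/2$ of the grid cubes. Among these we can select $2j$ cubes whose centres $\mathbf z$ have disjoint sets $U(\mathbf z,C_0t)$. At least $j$ of these sets satisfy

$$n^{-1}\sum_{l:\ \mathbf z_l\in U(\mathbf z,C_0t)}\xi_l\le K/j.$$

On the span of the corresponding $j$ functions $\psi_{\mathbf z,t}$, (4) gives

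$$|s(\mathbf Z)|_\xi^2\lesssim\int_{\mathcal A}s^2,\qquad J(s)\lesssim j^{2m/d}\int_{\mathcal A}s^2.$$

By (8), $\int_{\mathcal A}(s^\circ)^2\ge\frac14\int_{\mathcal A}s^2$, so $s\mapsto s^\circ$ is injective on this span. By (10),

$$M_{-i}(s^\circ)\le M(s^\circ)\lesssim wn(1+b^{2m}j^{2m/d})\int_{\mathcal A}(s^\circ)^2.$$

Let $\mathbf Q=\int_{\mathcal A}\mathbf p\mathbf p^\top$. By the min–max principle, the $j$th largest eigenvalue of $\mathbf Q^{1/2}\mathbf M_{-i}^{-1}\mathbf Q^{1/2}$ is at least $c\{wn(1+b^{2m}j^{2m/d})\}^{-1}$. Since $\mathbf Q\preceq\mathbf I$, the same bound holds for the $j$th largest singular value of $\mathbf M_{-i}^{-1}\mathbf Q^{1/2}$.

By (14), the $j$th smallest eigenvalue of $\mathbf S_\ell$ is at least $cj^{2\ell/d}$. The lower form of von Neumann's inequality gives

$$\int_{\mathcal A}q_{\{i\}}=\mathrm{tr}(\mathbf S_\ell\mathbf M_{-i}^{-1}\mathbf Q\mathbf M_{-i}^{-1})\gtrsim\frac1{(wn)^2}\sum_{j\le c_1k^d}\frac{j^{2\ell/d}}{(1+b^{2m}j^{2m/d})^2}\gtrsim\frac{V_\ell}{w^2n}.\qquad∎$$

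### A.2. Proofs of the main results

**Proof of Theorem 1.** Let $u_i$ be the fit to the $i$th unit vector. Then

$$\mathrm E(\|\hat g-g\|_\ell^2\mid\mathbf Z)=\|\mathcal Fg(\mathbf Z)-g\|_\ell^2+\sum_i\mathrm E(\varepsilon_i^2\mid\mathbf z_i)\|u_i\|_\ell^2.$$

*Bias.* By Lemma 4 and (1), the first term is $O_p(b^{-2\ell}B_\alpha^2)$, uniformly in $g$. The ball $\mathcal H^\alpha$ contains $g_0$ and a fixed multiple of $(\epsilon b)^\alpha\chi$. Lemma 5 therefore gives the matching lower bound.

*Variance, upper bound.* By (5), $\|u_i\|_\ell^2=T_{ii}^2q_{\{i\}}(\mathbf z_i)$. For $i\notin\mathcal K$, (9) gives $T_{ii}\lesssim w$. Both $q_{\{i\}}$ and $\mathcal E_{\{i\}}$ are independent of $\mathbf z_i$. Hence Lemma 6(a) yields

$$\mathrm E\Big(1_{\mathcal E}\sum_{i\notin\mathcal K}\|u_i\|_\ell^2\Big)\lesssim w^2\sum_i\mathrm E\Big(1_{\mathcal E_{\{i\}}}\int q_{\{i\}}\Big)\lesssim V_\ell.$$

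The set $\mathcal K$ can be nonempty only in Case II with $d>2m$. There, (9) gives $\|u_i\|_\ell^2\lesssim b^{-2\ell}\xi_i/n$. By Lemma 3(b), the sum over $\mathcal K$ is $O_p(b^{-2\ell}n/k^d)$. This is $O_p(V_\ell)$, because $b^{2m}\asymp k^{d-2m}/n$ and so

$$V_\ell\gtrsim b^{-2\ell}\frac{(kb)^{d-4m}}{nb^d}\asymp b^{-2\ell}\frac n{k^d}.$$

*Variance, lower bound.* Fix $\epsilon$ and $K$, and take $c$ from Lemma 6(b). Let

$$\mathcal A_i=\{\mathbf z:q_{\{i\}}(\mathbf z)<cV_\ell/(w^2n)\}.$$

On $\mathcal E\cap\{\Xi\le K\}$, that lemma implies $|\mathcal A_i|<\epsilon$ for all $i$. Since $\mathcal A_i$ is independent of $\mathbf z_i$,

$$\Pr(\mathbf z_i\in\mathcal A_i,\ |\mathcal A_i|<\epsilon)\le\epsilon\sup f.$$

By Markov's inequality, at least half of the indices satisfy $\mathbf z_i\notin\mathcal A_i$, except with probability $2\epsilon\sup f+O(1/K)+o(1)$. As $T_{ii}\gtrsim w$ on $\mathcal E$, it follows that $\sum_i\|u_i\|_\ell^2\gtrsim cV_\ell$ outside an event of that probability. Since $\epsilon$ and $K$ are arbitrary, the proof is complete. ∎

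**Proof of Corollaries 1 and 2.** We have $b_*^{2(\alpha-\ell)}=1/(nb_*^{d+2\ell})$. The terms $b^{2(\alpha-\ell)}$ and $1/(nb^{d+2\ell})$ are both at most of this order exactly when $b\asymp b_*$. Given that, (ii) is equivalent to $\eta\lesssim b_*^\alpha$, and (iii) is equivalent to boundedness of the integral in $V_\ell$. This proves Corollary 1.

In Corollary 2 we have $b\asymp b_*$, so Assumption 2(b) holds. Condition (ii) holds because $\alpha\le m+1/2$. If $d>2m$, then $\alpha\ge m$ gives $k\gtrsim n^{d/(d^2-4m^2)}$. Since $d<4m\le4m^2$, this implies $k^{d-1}/n\to\infty$, which is Assumption 2(c). The rate now follows from Theorem 1 and Remark 1.

By Lemma 3(c), with probability tending to one every data vector can be interpolated from $\mathcal S$. Every least squares spline is then an interpolant. ∎

**Proof of Remark 2.** For $\ell>m$, the inverse inequality gives $\|\hat g-s_g\|_\ell\lesssim k^{\ell-m}\|\hat g-s_g\|_m$. Combine this with Theorem 1 and the bound on $g-s_g$ in Lemma 4.

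If $k^d\log k/n\to0$, Bernstein's inequality and a union bound show that every knot cell contains $O(n/k^d)$ observations, with probability tending to one. On that event, $n^{-1}|v(\mathbf Z)|^2\lesssim\|v\|^2$ for every $v$ that is a polynomial of bounded degree on each cell. Apply this to $v=\partial^{\mathbf j}(\hat g-s_g)$, and use Lemma 4 again. ∎

**Proof of Theorem 2.** We work on $\mathcal E$, where all $\xi_i$ equal one. Put

$$\bar{\mathbf T}=\mathbf T/w,\qquad\mathbf W=\bar{\mathbf T}^2,\qquad t_i=\bar T_{ii},\qquad\mathbf O=\bar{\mathbf T}-\mathrm{diag}(t_i).$$

Let $\mathbf G=g(\mathbf Z)$, and let $\mathbf H$ and $\boldsymbol\nu$ have rows $\mathbf h(\mathbf z_i)^\top$ and $\boldsymbol\nu_i^\top$. The quantities $\hat{\boldsymbol\theta}$, $\boldsymbol\Psi$ and $\hat{\boldsymbol\Psi}$ are unchanged when $\mathbf T$ is replaced by $\bar{\mathbf T}$. Lemmas 2–4 give

$$\|\bar{\mathbf T}\|_{\rm op}\lesssim1,\qquad t_i\asymp1,\qquad|\bar{\mathbf T}\mathbf G|\lesssim\sqrt nB_{\alpha_g},\qquad|\bar{\mathbf T}\mathbf H|\lesssim\sqrt nB_{\alpha_h}.\tag{15}$$

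*Step 1: the off-diagonal part is small.* By (6), $O_{ij}^2\lesssim w^2(\mathbf p_i^\top\mathbf M_{-ij}^{-1}\mathbf p_j)^2$. Integrate over $\mathbf z_i$ and $\mathbf z_j$ on $\mathcal E_{\{i,j\}}$, and apply Lemma 6(a) with $\ell=0$. This gives $|\mathbf O|^2=O_p(nV_0)$.

We claim that $V_0\to0$. This is clear if $d<4m$. If $d\ge4m$, then $(kb)^{d-2m}\le nb^d$. For $k^d>n$ this follows from $\tau\le nb^{2m}$, and for $k^d\le n$ it follows from $kb\ge1$. Hence

$$V_0\lesssim\frac{(kb)^{d-3m}}{nb^d}\le(nb^d)^{-m/(d-2m)}\to0.$$

Thus $|\mathbf O|^2=o_p(n)$, and so $|\mathbf W-\mathrm{diag}(t_i^2)|^2=o_p(n)$.

*Step 2: expansion.* Let $\tilde{\mathbf x}_i^\top$ be the rows of $\mathbf W\mathbf X$. Conditioning on $\mathbf Z$ and using Step 1 and (15), we obtain

$$\frac1n\sum_i|\tilde{\mathbf x}_i-t_i^2\boldsymbol\nu_i|^2=o_p(1),\qquad\mathrm E(|\tilde{\mathbf x}_i|^2\mid\mathbf Z)\lesssim1+|(\mathbf W\mathbf H)_i|^2.\tag{16}$$

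In particular $\max_i|\tilde{\mathbf x}_i|^2=o_p(n)$. By (16) and Chebyshev's inequality given $\mathbf Z$,

$$\frac{\mathbf X^\top\mathbf W\mathbf X}n=\bar{\boldsymbol\Sigma}+o_p(1),\qquad\frac1n\sum_i\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top\sigma_i^2=\bar{\boldsymbol\Omega}+o_p(1),$$

where

$$\bar{\boldsymbol\Sigma}=\frac1n\sum_it_i^2\,\mathrm E(\boldsymbol\nu_i\boldsymbol\nu_i^\top\mid\mathbf z_i),\qquad\bar{\boldsymbol\Omega}=\frac1n\sum_it_i^4\,\mathrm E(\boldsymbol\nu_i\boldsymbol\nu_i^\top\varepsilon_i^2\mid\mathbf z_i).$$

These two matrices depend only on $\mathbf Z$, and their eigenvalues are bounded above and away from zero. Therefore $\boldsymbol\Psi=\bar{\boldsymbol\Sigma}^{-1}\bar{\boldsymbol\Omega}\bar{\boldsymbol\Sigma}^{-1}+o_p(1)$.

Given $\mathbf Z$, the term $\boldsymbol\nu^\top\mathbf W\mathbf G/\sqrt n$ has mean zero and variance $O(B_{\alpha_g}^2)=o(1)$. Using also (16), conditionally on $(\mathbf X,\mathbf Z)$, we get

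$$\frac{\mathbf X^\top\mathbf W\mathbf X}n\,\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta)=\frac1{\sqrt n}\sum_it_i^2\boldsymbol\nu_i\varepsilon_i+\frac{\mathbf H^\top\mathbf W\mathbf G}{\sqrt n}+o_p(1).\tag{17}$$

Given $\mathbf Z$, the first term on the right is a normalized sum of independent centred vectors with bounded fourth moments. Its covariance is $\bar{\boldsymbol\Omega}$, and Lyapunov's theorem applies. No bias condition has been used so far. By (15), the second term is $O(\sqrt nB_{\alpha_g}B_{\alpha_h})$. This proves the normal limit in (a).

*Step 3: standard errors.* We have

$$t_i\Big(\frac{\hat\varepsilon_i}{T_{ii}}-\varepsilon_i\Big)=(\mathbf O\boldsymbol\varepsilon)_i+(\bar{\mathbf T}\mathbf G)_i-\{\bar{\mathbf T}\mathbf X(\hat{\boldsymbol\theta}-\boldsymbol\theta)\}_i.$$

Square each of the three terms, multiply by $|\tilde{\mathbf x}_i|^2/n$, and sum over $i$.

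- The rows of $\mathbf O$ have bounded norm. By (16), the first sum has conditional mean $O(|\mathbf O|^2/n+B_{\alpha_h}^2)=o_p(1)$ given $\mathbf Z$.
- By (15) and (16), the second has conditional mean $O(B_{\alpha_g}^2+nB_{\alpha_g}^2B_{\alpha_h}^2)=o(1)$.
- The third is at most $\max_i|\tilde{\mathbf x}_i|^2\cdot n^{-1}|\bar{\mathbf T}\mathbf X|^2\cdot|\hat{\boldsymbol\theta}-\boldsymbol\theta|^2=o_p(1)$.

By the Cauchy–Schwarz inequality, we may thus replace $(\hat\varepsilon_i/T_{ii})^2$ by $\varepsilon_i^2$ in $\hat{\boldsymbol\Psi}$. Given $(\mathbf X,\mathbf Z)$, the entries of $n^{-1}\sum_i\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top(\varepsilon_i^2-\sigma_i^2)$ have mean zero and variance $O(n^{-2}\sum_i|\tilde{\mathbf x}_i|^4)=o_p(1)$. This completes the proof of (a).

If $\tau/\lambda\to0$, then $w\to1$. By Lemma 2, both $T_{ii}$ and $t_i$ tend to one uniformly in $i$. Part (b) follows from the law of large numbers.

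*Step 4: necessity.* In (c) we are in Case I. Along a subsequence, $\sqrt nb^{\alpha_g+\alpha_h}$ or $\sqrt n\eta^2$ is bounded away from zero. In the first situation put $(\varphi,\beta)=(\chi,1)$, and in the second put $(\varphi,\beta)=(g_0,\eta)$.

On $\mathcal E_\emptyset$ we have $|\mathbf T\varphi(\mathbf Z)|^2\lesssim n\beta^2$. This follows from $\|\mathbf T\|_{\rm op}\le1$ for $\chi$, and from (13) for $g_0$.

In Case I, $\mathcal C=0$, so the proof of Lemma 5 applies unchanged to $\mathcal F_{-1}$ on $\mathcal E_{\{1\}}$. Choose the constant in $\chi$ accordingly. Exchangeability, (5), Lemma 2 and Lemma 5 then give

$$\frac1n\mathrm E\{1_{\mathcal E_\emptyset}|\mathbf T\varphi(\mathbf Z)|^2\}=\mathrm E[1_{\mathcal E_\emptyset}\{\mathbf T\varphi(\mathbf Z)\}_1^2]\gtrsim\mathrm E\{1_{\mathcal E_{\{1\}}}\|\varphi-\mathcal F_{-1}\varphi(\mathbf Z)\|^2\}\gtrsim\beta^2.$$

Together with the upper bound, this shows that $|\mathbf T\varphi(\mathbf Z)|^2\ge cn\beta^2$ with probability bounded away from zero.

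In the first situation take $g_n=cb^{\alpha_g}\chi$ and $h_n=cb^{\alpha_h}\chi$, with $c$ small. In the second take $g_n=h_n=g_0$. The term $\mathbf H^\top\mathbf W\mathbf G/\sqrt n$ in (17) is then a nonnegative function of $\mathbf Z$. It exceeds a positive constant with probability bounded away from zero. By the conditional central limit theorem of Step 2, $\limsup\Pr(\hat\theta\le\theta)<1/2$ along the subsequence. This rules out the normal limit. ∎

**Proof of Corollary 3.** By (9) and Theorem 2,

$$\|\mathcal F\{\mathbf X(\hat{\boldsymbol\theta}-\boldsymbol\theta)\}\|_\ell^2\lesssim b^{-2\ell}n^{-1}|\mathbf X(\hat{\boldsymbol\theta}-\boldsymbol\theta)|^2=O_p(b^{-2\ell}/n)=o_p(V_\ell).$$

Apply Theorem 1 to $\mathcal F(\mathbf y-\mathbf X\boldsymbol\theta)$. ∎
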